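\documentclass[aps,prl,onecolumn,showpacs]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\HH}{\mathbb{H}}
\begin{document}

\title{Tails of independent terms whose sum has a Gaussian tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Cram\'er's theorem, a sum of independent random terms is Gaussian only if every term is. We ask what remains of this theorem when only the right tail of the sum is known. Let a finite sum of independent terms $\xi_j$, not necessarily identically distributed, have the standard Gaussian tail up to an error $O(e^{-W(x)})$, with $W$ nondecreasing. The terms need not be Gaussian. However, if $\int^\infty dx/\sqrt{W(x)}$ converges, then $x^{-2}\ln\Prob(\xi_j>x)\to-1/(2a_j)$ for every $j$, where $a_j\ge0$ and $\sum a_j=1$. If the integral diverges and $W$ obeys two monotonicity conditions, the limit can fail to exist already for two terms. Thus the borderline error is $\exp(-x^2\ln^2x)$. If the tail of the sum is {\it exactly} Gaussian and $a_j>0$, then $\ln\Prob(\xi_j>x)=-x^2/(2a_j)+O(x^{3/2})$, and the exponent $3/2$ cannot be lowered. The sharp exponent is also found for every error $\exp(-x^p)$ with $p>2$.
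\end{abstract}
\pacs{02.50.Cw, 02.30.Fn, 05.40.-a}
\maketitle

A classical theorem of Cram\'er \cite{Cr,LO} says that a sum of independent random variables
\begin{equation}\label{sum}
S=\sum_{j=1}^N\xi_j
\end{equation}
has a Gaussian distribution only if each $\xi_j$ is Gaussian or constant. Its hypothesis concerns the whole distribution of $S$, whereas the study of large fluctuations concerns the tail alone. Tribelsky \cite{Tr} stated that at finite $N$ the far tail of the sum is Gaussian only when all the terms are Gaussian. His argument dealt with identically distributed terms and left the general case as an extension.

If a Gaussian tail means exact agreement with the Gauss law on a half-line, the statement is a theorem under each of three additional assumptions. Titov \cite{Ti} proved it for identically distributed terms. Ulanovskii \cite{Ul} proved it for positive multiples of identically distributed variables, with the half-line starting at the mean. Rossberg \cite{Ro} allowed different distributions, but required the characteristic functions to have no zeros in a half-plane. Related uniqueness theorems for convolution powers are given in Refs.~\cite{Os,Bl}. The stability theory of Cram\'er's theorem \cite{LO,BCG} does treat arbitrary terms, but in distances that do not see the far tail. To our knowledge, it has not been asked what a Gaussian tail of the sum implies for the {\it tails} of arbitrary independent terms.

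The present paper answers this question. Let $\bar\Phi(x)=(2\pi)^{-1/2}\int_x^\infty e^{-y^2/2}dy$, and assume only that
\begin{equation}\label{hyp}
|\Prob(S>x)-\bar\Phi(x)|\le Ce^{-W(x)},\qquad x\ge1,
\end{equation}
where $W:[1,\infty)\to(0,\infty]$ is nondecreasing. An exactly Gaussian tail corresponds to $W=\infty$ at large $x$. We show that the limit of $x^{-2}\ln\Prob(\xi_j>x)$ exists in $[-\infty,-1/2]$ for every $j$, provided
\begin{equation}\label{crit}
\int_1^\infty\frac{dx}{\sqrt{W(x)}}<\infty ,
\end{equation}
and we bound the rate of convergence. We then show by examples that Eq.~(\ref{crit}) is necessary for regular $W$, and that the rate is sharp for $W=x^p$. Throughout, $C$ and $c$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

An elementary example shows what cannot be expected. Take a bounded odd function $b\ne0$ with compact support, and put
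\begin{equation}\label{toy}
f_\pm(x)=\pi^{-1/2}e^{-x^2}\pm\eta\, b(x).
\end{equation}
For small $\eta$ these are probability densities. In their convolution the cross terms cancel, so $f_+*f_-$ differs from the standard Gaussian density by $-\eta^2b*b$, which vanishes outside a bounded interval \cite{note}. Thus a sum of non-Gaussian terms can have exactly Gaussian tails. The characteristic functions then have infinitely many zeros, and the problem is to find how unevenly the zeros can be shared among the terms.

Let us turn to the general case, assuming Eqs.~(\ref{hyp}) and (\ref{crit}). The rate of convergence will be expressed through
\begin{equation}\label{VE}
V(t)=t+\sup_{x\ge1}\,[tx-W(x)]_+,\qquad
E(x)=x^2\int_x^\infty\frac{\sqrt{V(t)}}{t^2}\,dt .
\end{equation}
If $2^n\le x<2^{n+1}$ and $tx>W(x)$, then $t>d_n\equiv2^{-n-1}W(2^n)$. Hence $\sqrt{V(t)}\le\sqrt t\,[1+\sum_{n:\,d_n<t}2^{(n+1)/2}]$, and
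\[
\int_1^\infty\frac{\sqrt{V(t)}}{t^2}\,dt\le2+4\sum_{n\ge0}\frac{2^n}{\sqrt{W(2^n)}}<\infty .
\]
Thus $E(x)/x^2$ decreases to zero. Since $V$ increases, $E$ increases too, and $E(x)\ge x^{3/2}$. We set $w(t)=\sqrt{V(100t)}$ and note that $w(t)^2\ge t$ and $w(t)=o(t)$.

Write $s=\sigma+i\tau$, and let $\HH$ be the half-plane $\sigma>0$. The generating functions $M_j(s)=\langle e^{s\xi_j}\rangle$ and $M=\prod M_j$ are analytic in $\HH$ and continuous in its closure, because $M(\sigma)$ is finite for $\sigma\ge0$. In $\HH$, integration by parts gives
\[
h(s)\equiv M(s)-e^{s^2/2}=s\int_{-\infty}^\infty e^{sx}\,[\Prob(S>x)-\bar\Phi(x)]\,dx .
\]
So $|h|\le C|s|e^{V(\sigma+1)}$ for $\sigma\ge1$, while $h$ is bounded for $0\le\sigma\le1$. Therefore, for $t\ge1$,
\begin{equation}\label{h}
\ln|h(s)|\le Cw(t)^2\quad(s\in\HH,\ |s|\le50t),\qquad |h(i\tau)|\le2 .
\end{equation}
Put $u_j=\ln|M_j|$, $u=\sum u_j$ and $K_j(\sigma)=\ln M_j(\sigma)$. We have $\sum K_j(\sigma)=\sigma^2/2+o(1)$ and $K_j(\sigma)\ge-C(1+\sigma)$. The ridge inequality $u_j(s)\le K_j(\sigma)$, which also underlies Cram\'er's theorem, now gives $u_j\le C(1+\sigma^2)$. Applying this to the other $N-1$ terms, we obtain
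\begin{equation}\label{ridge}
|u_j(s)|\le|u(s)|+C(1+\sigma^2).
\end{equation}

Our main task is to prove that
\begin{equation}\label{K}
K_j(\sigma)=\tfrac12a_j\sigma^2+O(E(\sigma)),\qquad\sigma\to\infty ,
\end{equation}
for some constants $a_j$. They then necessarily satisfy $a_j\ge0$ and $\sum a_j=1$. If $h\equiv0$, Eq.~(\ref{K}) follows from Cram\'er's theorem, so let $h\not\equiv0$. The idea is that most zeros of $M$ lie near the diagonals $\arg s=\pm\pi/4$. We shall apply Green's formula to $u_j$ with a test function that vanishes on the diagonals, so that it hardly matters which term owns these zeros \cite{EF}.

First we locate the zeros. Let $t$ be large, let $w=w(t)$, and let $\mathcal A_t$ be the annulus $t/2\le|s|\le2t$. Fix once and for all a point of $\HH$ where $h\ne0$. Seen from this point, the harmonic measure on the arc of the half-disc $\HH\cap\{|s|<t\}$ is comparable to $t^{-1}\cos\theta\,d\theta$. Subharmonicity of $\ln|h|$ and Eq.~(\ref{h}) yield
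\[
\int_{-\pi/2}^{\pi/2}\big[-\ln|h(te^{i\theta})|\,\big]_+\cos\theta\,d\theta\le C(t+w^2)\le Cw^2 .
\]
Hence there is a point $s_0$ with $|s_0|=t$, $5\pi/16\le\arg s_0\le3\pi/8$ and $|h(s_0)|\ge e^{-Cw^2}$. Since $|e^{s_0^2/2}|\le e^{-ct^2}$ and $w=o(t)$, it follows that $u(s_0)\ge-Cw^2$.

For $7\pi/16\le\theta<\pi/2$ consider the domain $t/8<|s|<8t$, $\pi/4<\arg s<\theta$. In this domain $Cw^2-u$ is nonnegative and superharmonic, and its value at $s_0$ is $O(w^2)$. The Poisson--Jensen formula \cite{Ra} writes this value as an integral over the boundary plus a sum of Green's functions over the zeros. Both parts are nonnegative, so both are $O(w^2)$.

In the variable $\ln(s/t)$ these domains are rectangles, which, together with their marked points, form a compact family. Within $\mathcal A_t$, the harmonic measure on the side $\arg s=\theta$ is therefore at least $c\,d|s|/t$, and Green's function is at least $c\min(\arg s-\pi/4,\ \theta-\arg s)$. We conclude that
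\begin{gather}
\int_{t/2}^{2t}|u(\rho e^{i\theta})|\,d\rho\le Ctw^2,\qquad 7\pi/16\le\theta<\pi/2,\label{ray}\\
\sum_z\min(\arg z-\pi/4,\ \pi/2-\arg z)\le Cw^2 .\label{outer}
\end{gather}
In Eq.~(\ref{outer}) we have let $\theta\to\pi/2$. The sum runs over the zeros of $M$ in $\mathcal A_t$ with $\pi/4<\arg z<\pi/2$, counted with multiplicity. The mirror estimates hold in the lower quadrant.

The subharmonic functions $t^{-2}u(ts)$ are locally bounded above in $\HH$, uniformly in $t$, and tend to $1/2$ at $s=1$. So they are bounded in $L^1_{\rm loc}(\HH)$, and their Riesz masses are locally bounded \cite{Ho}. Thus the part $|\arg s|\le7\pi/16$ of $\mathcal A_t$ contains $O(t^2)$ zeros, and the integral of $|u|$ over it is $O(t^4)$. By Eq.~(\ref{h}), every zero in $\mathcal A_t$ has ${\rm Re}\,z^2\le Cw^2$, that is, $\cos(2\arg z)\le Cw^2/t^2$. Combining these facts with Eqs.~(\ref{ridge}), (\ref{ray}) and (\ref{outer}), we find that $\int_{\mathcal A_t\cap\HH}|u_j|\le Ct^4$ and that, for $0<\ell\le t/100$,
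\begin{equation}\label{two}
\sum_{z\in\mathcal A_t,\ {\rm Re}\,z\ge\ell}|\cos(2\arg z)|\le\frac{Ctw^2}{\ell},\qquad
\int_{\mathcal A_t\cap\{0<\sigma<2\ell\}}|u|\le C\ell\,tw^2 .
\end{equation}
Integrals over plane sets are taken with respect to area.

Next we prove the key inequality. {\it Let $(tw^2)^{1/3}\le\rho\le2t$. Let $\psi$ be a smooth function on the plane, supported in the intersection of $\mathcal A_t$ with a disc of radius $\rho$. If $|\psi(s)|\le|\cos(2\arg s)|$, $|\nabla\psi|\le\rho^{-1}$ and $|\nabla^2\psi|\le\rho^{-2}$, then}
\begin{equation}\label{key}
\Big|\int_\HH u_j\,\Delta\psi\Big|\le Cw\sqrt{t\rho}.
\end{equation}
Here $\nabla^2$ stands for all second derivatives, and $\psi$ need not vanish on the imaginary axis.

To see this, take $\ell=w\sqrt{t/\rho}$. Then $1\le\ell\le(tw^2)^{1/3}\le\rho$, and $\ell=o(t)$. Let $\chi$ be a fixed smooth function of $\sigma/\ell$, with values in $[0,1]$, equal to $0$ for $\sigma\le\ell$ and to $1$ for $\sigma\ge2\ell$. By Green's formula, $\int_\HH u_j\Delta(\chi\psi)$ is $2\pi$ times the sum of $\chi\psi$ over the zeros of $M_j$. These are among the zeros of $M$, so the sum is $O(tw^2/\ell)$ by Eq.~(\ref{two}). For the remaining part, Eqs.~(\ref{ridge}) and (\ref{two}) give
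\[
\Big|\int_\HH u_j\,\Delta[(1-\chi)\psi]\Big|\le\frac C{\ell^2}\,(\ell\,tw^2+\rho\,\ell^3)=C\Big(\frac{tw^2}\ell+\rho\,\ell\Big).
\]
Both terms in the last bracket equal $w\sqrt{t\rho}$, which proves Eq.~(\ref{key}). This balance is the source of the square root in Eq.~(\ref{crit}).

Now we choose the test function. Let $\Lambda$ be a smooth radial function equal to $\ln|s|$ for $|s|\ge1$, and put $\Lambda_\rho(s)=\ln\rho+\Lambda(s/\rho)$. Then $\Delta\Lambda_\rho$ is radial, is supported in $|s|\le\rho$, is $O(\rho^{-2})$ and has integral $2\pi$. For large $r$ define
\[
\Gamma_r(s)=\Lambda_{r/10}(s-ir)+\Lambda_{r/10}(s+ir)-\Lambda_{r/10}(s-r)-\Lambda_{r/10}(s+r).
\]
We have $\Gamma_r(s)=\Gamma_1(s/r)$. Outside four small discs $\Gamma_r=\ln|(s^2+r^2)/(s^2-r^2)|$, so $\Gamma_r$ vanishes on the diagonals. The function $u_j$ is harmonic in the disc about $r$ and symmetric about the real axis. Therefore
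\begin{equation}\label{green}
\int_\HH u_j\,\Delta\Gamma_r=2Y(r/10)-2\pi K_j(r),\qquad
Y(\rho)\equiv\int_\HH u_j(s)\,\Delta\Lambda_\rho(s-ir).
\end{equation}

To estimate $Y$, put $w=w(r)$ and $\rho_0=(rw^2)^{1/3}$. The difference $\Lambda_\rho-\Lambda_{\rho/2}$ is a fixed smooth function of $s/\rho$, supported in $|s|\le\rho$. So Eq.~(\ref{key}) with $t=r$ gives $|Y(\rho)-Y(\rho/2)|\le Cw\sqrt{r\rho}$ for $\rho_0\le\rho\le r/10$. Starting from $r/10$, halve $\rho$ until it falls in $[\rho_0,2\rho_0)$. The errors form a geometric series with sum $O(rw)$. At the last value of $\rho$, Eqs.~(\ref{ridge}) and (\ref{two}) give
\[
|Y(\rho)|\le C\rho_0^{-2}(\rho_0rw^2+\rho_0^4)\le C\rho_0^2\le Crw .
\]
Hence $Y(r/10)=O(rw(r))$.

For $1\le\lambda\le2$ put $\Psi=\Gamma_{\lambda r}-\lambda^2\Gamma_r$. At infinity $\Gamma_r=2\,{\rm Re}(r^2/s^2)+O(r^6/|s|^6)$, and the leading terms cancel in $\Psi$. Thus
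\[
|s|^m|\nabla^m\Psi(s)|\le C\min(|s|^2/r^2,\ r^6/|s|^6),\qquad m=0,1,2 .
\]
Split $\Psi$ by a smooth radial dyadic partition of unity. One piece is supported in a fixed large disc $|s|\le2t_0$, and the others in the annuli $\mathcal A_t$ with $t=2^nt_0$, $n\ge1$. The integral $\int_\HH u_j\Delta\Psi$ is the sum of the integrals for the pieces. Indeed, cutting the partition off at a large radius $t$ changes it by at most $Cr^6t^{-8}\int_{\mathcal A_t\cap\HH}|u_j|$, which tends to zero.

The first piece contributes $O(r^{-2})$, because $M_j$ is bounded and not identically zero in every half-disc, so that $u_j$ is integrable on bounded parts of $\HH$. The other pieces vanish on the diagonals, and after normalization Eq.~(\ref{key}) applies to them with $\rho=2t$. Using Eq.~(\ref{green}) at $r$ and at $\lambda r$, and the monotonicity of $w$, we obtain
\[
|K_j(\lambda r)-\lambda^2K_j(r)|\le Crw(2r)+C\sum_{t=2^nt_0}\min\Big(\frac{t^2}{r^2},\frac{r^6}{t^6}\Big)\,t\,w(t)
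\le Cr^6\int_r^\infty\frac{w(t)}{t^6}\,dt .
\]
Divide by $r^2$ and add these inequalities at $r,2r,4r,\ldots$ The result is
\[
\Big|\frac{K_j(r')}{r'^2}-\frac{K_j(r)}{r^2}\Big|\le C\int_r^\infty\frac{w(t)}{t^2}\,dt\le\frac{CE(r)}{r^2}\qquad\text{for all } r'\ge r .
\]
This proves Eq.~(\ref{K}).

It remains to pass to the tails. We have $\ln\Prob(\xi_j>x)\le K_j(\sigma)-\sigma x$ for every $\sigma>0$. If $a_j=0$, taking $\sigma$ to be an arbitrarily large multiple of $x$ shows that $x^{-2}\ln\Prob(\xi_j>x)\to-\infty$. If $a_j>0$, the choice $\sigma=x/a_j$ gives the upper bound $-x^2/(2a_j)+CE(x)$.

For the lower bound, note that $\ln M(s)-s^2/2\to0$ uniformly in the unit disc about $\sigma$ as $\sigma\to\infty$. Hence $\sum K_j''(\sigma)\to1$, and $0\le K_j''(\sigma)\le2$ at large $\sigma$. By convexity $K_j'(\sigma)\sim a_j\sigma$, so there is $\sigma\asymp x$ with $K_j'(\sigma)=x+2$. The distribution of $\xi_j$ tilted by $e^{\sigma\xi_j-K_j(\sigma)}$ has mean $x+2$ and variance at most $2$. By Chebyshev's inequality it gives mass at least $1/2$ to $(x,x+4)$. Therefore
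\[
\ln\Prob(\xi_j>x)\ge K_j(\sigma)-\sigma(x+4)-\ln2\ge-x^2/(2a_j)-CE(x).
\]

We have proved the following for every finite sum of independent terms that satisfies Eqs.~(\ref{hyp}) and (\ref{crit}).
\begin{itemize}
\item There are numbers $a_j\ge0$ with $\sum a_j=1$ such that $x^{-2}\ln\Prob(\xi_j>x)\to-1/(2a_j)$. For $a_j=0$ the limit is $-\infty$.
\item If $a_j>0$, then, with $E$ defined by Eq.~(\ref{VE}),
\begin{equation}\label{main}
\ln\Prob(\xi_j>x)=-\frac{x^2}{2a_j}+O(E(x)).
\end{equation}
\item If the tail of the sum is exactly Gaussian, then $V(t)=O(t)$, and the remainder in Eq.~(\ref{main}) is $O(x^{3/2})$.
\item If $W(x)=x^p$ with $p>2$, then $V(t)=O(t^{p/(p-1)})$, and the remainder is $O(x^{3/2+1/(2p-2)})$.
\end{itemize}

Let us now show that these conclusions are sharp. All the examples have $N=2$ and $S=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. In particular $S$ is symmetric, so assuming Eq.~(\ref{hyp}) for both tails would not help.

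Call a positive function $v$ on $(0,\infty)$ {\it admissible} if $v(t)/t$ is constant on $(0,1]$, is nonincreasing and tends to zero, and if $v(t)/t^\alpha$ is nondecreasing for some $\alpha\in(0,1]$. A function with these monotonicity properties at large $t$ is made admissible by taking it proportional to $t$ on an initial interval. Put $\varepsilon(t)=v(t)^2/t^2$. Let $(\lambda_i)$ be the sequence in which $2^{-n}$ occurs $\lceil4^n[\varepsilon(2^{n-1})-\varepsilon(2^n)]\rceil$ times, $n\ge1$, and let
\[
k(s)=\prod_i\frac{\sinh\lambda_is}{\lambda_is}.
\]
This is the generating function of a sum of independent variables uniform on $[-\lambda_i,\lambda_i]$, a classical device for building smooth functions \cite{Ho}. It is shown in the Appendix that
\begin{equation}\label{k}
\ln k(t)\le4t\int_0^t\varepsilon(y)\,dy+8t,\qquad t>0 .
\end{equation}
The Appendix also proves the following statement.

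{\it Let $v$ be admissible, let $\kappa>0$ be small enough, and let $T$ be large enough, depending on $v$ and $\kappa$. Let $\nu$ be an unbounded, locally Lipschitz function that vanishes on $[0,T]$ and satisfies, almost everywhere,
\begin{equation}\label{nu}
0\le\nu'(t)\le\kappa t,\qquad|t\nu'(t)-2\nu(t)|\le\kappa\,t\,v(t).
\end{equation}
Then there is a random variable $\xi$ with a smooth positive density such that $S=\xi-\xi'$ satisfies
\begin{equation}\label{err}
|\Prob(S>x)-\bar\Phi(x)|\le C\sigma^3k(\sigma)^2e^{-\sigma x}\quad\text{for all } x \text{ and all }\sigma\ge1,
\end{equation}
while, as $x\to\infty$,
\begin{equation}\label{I}
\ln\Prob(\xi>x)=-I(x)+O(\ln x),\qquad I(x)=\sup_\sigma\big[\sigma x-\sigma^2/4-\Theta(\sigma)\big].
\end{equation}
Here $\Theta$ is odd, $|\Theta''|\le1/4$, and for $\sigma>0$}
\begin{equation}\label{Theta}
\Theta'(\sigma)=4\pi\nu(\sigma)/\sigma+O(v(\sigma)),\qquad\Theta'(\sigma)\ge\lfloor\nu(\sigma)\rfloor/\sigma .
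\end{equation}

For the first two examples take $\nu(t)=\frac\kappa2\int_T^tv(y)\,dy$ for $t\ge T$. Equation~(\ref{nu}) holds for large $T$, and $\nu(t)\asymp tv(t)$ at large $t$. By Eq.~(\ref{Theta}), $\Theta(\sigma)\asymp\sigma v(\sigma)$. The supremum in Eq.~(\ref{I}) is attained at a point $\sigma_x\asymp x$, and $\Theta(\sigma_x)\le x^2-I(x)\le\Theta(2x)$. Thus $a_1=1/2$ and, at large $x$,
\begin{equation}\label{dev}
\ln\Prob(\xi>x)+x^2\asymp x\,v(x).
\end{equation}

First let $v(t)=\sqrt t/\ln t$ at large $t$. Then $\varepsilon$ is integrable, so $\ln k(\sigma)\le C\sigma$. Letting $\sigma\to\infty$ in Eq.~(\ref{err}), we see that $\Prob(S>x)=\bar\Phi(x)$ for all large $x$. So the density of $S$ is {\it exactly} standard Gaussian outside a bounded interval, and yet the remainder in Eq.~(\ref{main}) is of order $x^{3/2}/\ln x$. The exponent $3/2$ cannot be lowered.

Second, let $p>2$, $q=p/(p-1)$ and $v(t)=\delta t^{q/2}$ for $t\ge1$. Take $\sigma=3x^{p-1}$. If $\delta$ is small, Eq.~(\ref{k}) gives $2\ln k(\sigma)\le x^p$ at large $x$. So Eq.~(\ref{err}) implies Eq.~(\ref{hyp}) with $W=x^p$. By Eq.~(\ref{dev}), the remainder is of order exactly $x^{1+q/2}=x^{3/2+1/(2p-2)}$.

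Third, we show that Eq.~(\ref{crit}) is necessary. {\it Suppose that $W$ is finite, that at large $x$ the ratio $W(x)/x^2$ is nondecreasing and $W(x)/x^{5/2}$ is nonincreasing, and that $\int^\infty dx/\sqrt{W(x)}=\infty$. Then Eq.~(\ref{hyp}) holds for some $S=\xi-\xi'$ for which $x^{-2}\ln\Prob(\xi>x)$ has no limit.}

We may assume that $W(x)/x^2\to\infty$, since otherwise $W$ can be replaced by $x^2\ln x$. Put $v(t)=t^2/(13\sqrt{W(t)})$ at large $t$. This function is admissible with $\alpha=3/4$. Since $t^{1/2}\varepsilon(t)$ is nondecreasing, Eq.~(\ref{k}) gives $\ln k(t)\le9t^2\varepsilon(t)$ at large $t$. With $\sigma=3W(x)/x\ge x$ we get $2\ln k(\sigma)\le18\sigma^2\varepsilon(x)\le W(x)$. The right side of Eq.~(\ref{err}) is then at most $C\sigma^3e^{-2W(x)}$, which gives Eq.~(\ref{hyp}).

Now take $\nu(t)=\beta(t)t^2$, where $\beta=0$ on $[0,T]$ and $\beta'=\pm\kappa v(t)/t^2$ afterwards. Choose the sign so that $\beta$ rises to $\kappa/4$, falls to $\kappa/8$, rises to $\kappa/4$ again, and so on. Every passage is completed, because $\int^\infty v(t)t^{-2}dt=\infty$. Equation~(\ref{nu}) holds as soon as $v(T)/T\le1/4$. Integrating Eq.~(\ref{Theta}) by parts gives
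\[
\sigma^{-2}\big[\sigma^2/4+\Theta(\sigma)\big]=1/4+2\pi\beta(\sigma)+o(1),
\]
which has no limit. The convex functions $\sigma^2/4+\Theta(\sigma)$ and $I(x)$ are Legendre transforms of each other, and both are of quadratic growth. Hence $I(x)/x^2$ has no limit either, and the assertion follows from Eq.~(\ref{I}).

In summary, a Gaussian tail of a finite sum does not force the independent terms to be Gaussian. It does force each of them to have a definite tail exponent, provided the tail of the sum is Gaussian with enough accuracy. An error $\exp(-x^2\ln^\gamma x)$ is small enough if and only if $\gamma>2$. Two points are left open. The necessity of Eq.~(\ref{crit}) has been proved only under the stated monotonicity conditions. For an exactly Gaussian tail, a logarithmic factor separates the bound $O(x^{3/2})$ from the example.

\appendix
\section*{Appendix}

Here we prove Eq.~(\ref{k}) and construct $\xi$. We start from a density of the type of Eq.~(\ref{toy}) and reflect some zeros of its generating function in the imaginary axis. Such a reflection does not change the modulus of the characteristic function, as is well known in phase retrieval \cite{flip}. The work lies in showing that the new density is positive. The constants below depend only on $v$. We choose a small $\kappa$, then a small $\eta\in(0,\kappa]$, and then a large $T$.

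We begin with $k$. Let $D(t)$ be the sum of $\lambda_i^2$ over $\lambda_i\le1/t$. If $2^n<t\le2^{n+1}$, $n\ge0$, this sum telescopes, and $\varepsilon(2^n)\le D(t)\le\varepsilon(2^n)+4^{-n}$. For $t\le1$ we have $D(t)=D(2)$. Hence
\[
\varepsilon(t)\le D(t)\le4\varepsilon(t)+4\min(1,t^{-2}),\qquad
\sum_i\min(\lambda_i^2t^2,\lambda_it)=t\int_0^tD(y)\,dy .
\]
The inequality $\ln(\sinh z/z)\le\min(z^2,z)$ for $z>0$ now gives Eq.~(\ref{k}). In particular, $\ln k(t)=o(t^2)$. In the sector $|\arg z|\le3\pi/8$ we have $|\ln(\sinh z/z)|\le C\min(|z|^2,|z|)$. Also $\int_0^t\varepsilon\,dy\le C\int_0^tv(y)\,dy/y\le Cv(t)$. Therefore
\begin{equation}\label{ksector}
|\ln k(s)|\le C|s|\,v(|s|),\qquad|s|\ge1,\ |\arg s|\le3\pi/8 .
\end{equation}

Each factor of $k(\sigma+i\tau)/k(\sigma)$ is the characteristic function, at the point $\lambda_i\tau$, of a density proportional to $e^{\lambda_i\sigma y}$ on $[-1,1]$. If $2\lambda_i|\sigma|\le\lambda_i|\tau|\le1$, this density is bounded below, so the factor has modulus at most $1-c\lambda_i^2\tau^2$. The other factors have modulus at most $1$. Since $D\ge\varepsilon$,
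\begin{equation}\label{kdecay}
|k(\sigma+i\tau)|\le k(\sigma)\,e^{-c\,v(|\tau|)^2},\qquad|\tau|\ge2|\sigma| .
\end{equation}

Take $\eta$ so small that $\eta|sk(s)|\le e^{\kappa|s|^2}$ in the whole plane, and put
\[
A(s)=e^{s^2/4}+\eta\,s\,k(s).
\]
For a large integer $l$, the point $p_l=\sqrt{8\pi l}\,e^{i\pi/4}$ solves $s^2/4=2\pi il$. Apply Rouch\'e's theorem on the circle $|s-p_l|=C_1v(|p_l|)$, where $C_1$ is a large constant. By Eq.~(\ref{ksector}), once $l$ is large in terms of $\eta$, the equation
\[
s^2/4-\ln[\eta\,s\,k(s)]=2\pi il
\]
has a root $z_l$ inside this circle. These roots are distinct, and $A(-z_l)=A(-\bar z_l)=0$.

For $m\ge1$ let $t_m$ be the first point where $\nu=m$. By Eq.~(\ref{nu}), $t_{m+1}^2-t_m^2\ge2/\kappa\ge8\pi$, so the integers $l_m=\lceil t_m^2/(8\pi)\rceil$ are distinct. The points $s_m=z_{l_m}$ satisfy
\begin{equation}\label{sm}
|s_m-t_me^{i\pi/4}|\le Cv(t_m).
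\end{equation}
Let $\Pi(s)$ be the product of the Weierstrass factors $(1-s/z)\exp(s/z+s^2/2z^2)$ over $z=s_m$ and $z=\bar s_m$. Define
\[
F(s)=A(s)\,\Pi(s)/\Pi(-s).
\]
All the poles cancel. So $F$ is entire, of order at most $3$ and real on the real axis. Moreover,
\begin{equation}\label{FF}
F(0)=1,\qquad F(s)F(-s)=e^{s^2/2}-\eta^2s^2k(s)^2 .
\end{equation}

Next we estimate the odd function $\Theta(s)=\ln[\Pi(s)/\Pi(-s)]$ in the star-shaped domain
\[
\Omega=\{|s|<T/2\}\cup\{|\tau|<0.6|\sigma|\}\cup\{|\sigma|<0.6|\tau|\}.
\]
We have $\Theta'(s)=\sum_m[g(s,s_m)+g(s,\bar s_m)]$, where $g(s,z)=2s^2/[z(s^2-z^2)]$. A pair of zeros lying exactly on the diagonals would contribute
\[
R(s,t)=g(s,te^{i\pi/4})+g(s,te^{-i\pi/4})=\frac{2\sqrt2\,s^2(s^2+t^2)}{t\,(s^4+t^4)} .
\]
Write $\mu(t)=\min(1,|s|^2/t^2)$. If $s\in\Omega$, $t\ge T$ and $|z-te^{\pm i\pi/4}|\le t/100$, then $|g|\le C\mu(t)/t$ and $|\partial_zg|\le C\mu(t)/t^2$.

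By Eq.~(\ref{sm}), moving the zeros to the diagonals changes $\Theta'(s)$ by at most
\[
C\sum_m\frac{v(t_m)\mu(t_m)}{t_m^2}\le C\int_T^\infty\frac{v\mu}{t^2}\,\nu'\,dt\le C\kappa\int_0^\infty\frac{v\mu}t\,dt\le C\kappa\,v(|s|).
\]
The first step uses that $v\mu/t^2$ decreases, and the last uses admissibility. The sum $\sum_mR(s,t_m)$ equals $\int R\,d\lfloor\nu\rfloor$. Integrating by parts, we see that replacing $\lfloor\nu\rfloor$ by $\nu$ costs at most $C\int_T^\infty\mu\,t^{-2}dt$. This obeys the same bound, because $1/t\le\kappa v(t)$ for $t\ge T$. Hence in $\Omega$
\begin{equation}\label{cont}
\Theta'(s)=\int_T^\infty R(s,t)\,\nu'(t)\,dt+O(\kappa v(|s|)).
\end{equation}
With Eq.~(\ref{nu}) this gives $|\Theta'(s)|\le C\kappa|s|$ and $|\Theta(s)|\le C\kappa|s|^2$ in $\Omega$. By Cauchy's estimate,
\begin{equation}\label{second}
|\Theta''(s)|\le C\kappa\qquad\text{if }|s|\le T/4\ \text{ or }\ |\tau|\le|\sigma|/2 .
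\end{equation}

A finer estimate comes from the integral $\int_0^\infty R(s,t)\,t\,dt$. Since $\int_0^\infty dy/(1+y^4)=\int_0^\infty y^2dy/(1+y^4)=\pi/(2\sqrt2)$, it equals $2\pi s$ for $s>0$. It vanishes on the imaginary axis, and hence, by analyticity, for $|\sigma|<|\tau|$. Put $\beta=\nu/t^2$. The second condition in Eq.~(\ref{nu}) says that $|\beta'|\le\kappa v/t^2$, so
\[
\Big|\frac{\nu'(t)}t-2\beta(|s|)\Big|\le\kappa\frac{v(t)}t+2\kappa\Big|\int_t^{|s|}\frac{v(y)}{y^2}\,dy\Big| .
\]
The integral of the right side against $\mu(t)\,dt$ is $O(\kappa v(|s|))$. For $t<|s|$ this follows by changing the order of integration, and for $t>|s|$ it follows from $v(y)/y\le v(|s|)/|s|$. If $s>0$ or $|\tau|\ge2|\sigma|$, the bound $t|R|\le C\mu$ holds for all $t>0$. For such $s$ we may therefore replace the integral in Eq.~(\ref{cont}) by $2\beta(|s|)\int_0^\infty R\,t\,dt$.

On the positive axis this gives the first relation in Eq.~(\ref{Theta}). For $|\tau|\ge2|\sigma|$ it gives $|\Theta'(s)|\le C\kappa v(|s|)$. Since $\Theta$ is odd and real on the real axis, ${\rm Re}\,\Theta(i\tau)=0$. Thus
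\begin{equation}\label{vert}
|{\rm Re}\,\Theta(\sigma+i\tau)|\le C\kappa|\sigma|\,v(|\tau|)\le C\kappa\,[\sigma^2+v(|\tau|)^2],\qquad|\tau|\ge2|\sigma| .
\end{equation}
For the second relation in Eq.~(\ref{Theta}), note that $R(\sigma,t)\ge\sqrt2\,\mu(t)/t$ when $\sigma>0$. As $v(t_m)/t_m$ is small, the $m$th term of $\Theta'(\sigma)$ is at least $\mu(t_m)/t_m$. So all terms are positive, and each of the $\lfloor\nu(\sigma)\rfloor$ terms with $t_m\le\sigma$ is at least $1/\sigma$.

Near the diagonals only an upper bound for $F$ is needed. On the rays $|\tau|=|\sigma|/2$ and $|\tau|=2|\sigma|$, which lie in $\Omega$, we have for small $\kappa$
\[
\ln|F/2|\le\tfrac14[\sigma^2-\tau^2]_++C\kappa\sigma^2\le\tfrac18(\sigma^2-\tau^2)+\tfrac15|\sigma\tau| .
\]
The last expression is harmonic in each quadrant and never exceeds $0.205\,\sigma^2$. The four sectors between these rays have opening less than $\pi/4$, and $F$ has order at most $3$. The Phragm\'en--Lindel\"of principle gives
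\begin{equation}\label{diag}
|F(s)|\le2e^{0.205\,\sigma^2},\qquad|\sigma|/2\le|\tau|\le2|\sigma| .
\end{equation}

We can now prove positivity. By Eqs.~(\ref{kdecay}) and (\ref{vert}), $F=Ae^\Theta$ decays faster than any power of $|\tau|$, uniformly in every vertical strip. So
\[
f(x)=\frac1{2\pi}\int_{-\infty}^\infty F(\sigma+i\tau)\,e^{-(\sigma+i\tau)x}\,d\tau
\]
is real, smooth and independent of $\sigma$, and $\int e^{sx}f(x)\,dx=F(s)$. Put $K_0(s)=s^2/4+\Theta(s)$. By Eq.~(\ref{second}), $|\Theta''|\le1/4$ on the real axis. Hence for each real $x$ there is a unique real $\sigma$ with $K_0'(\sigma)=x$. With this $\sigma$,
\begin{equation}\label{J}
2\pi f(x)\,e^{I(x)}=\int_{-\infty}^\infty F(\sigma+i\tau)\,e^{-K_0(\sigma)-i\tau x}\,d\tau .
\end{equation}
Divide the line of integration into three parts. The part $L_1$ is the interval on which $|s|\le T/4$ or $|\tau|\le|\sigma|/2$; it contains $|\tau|\le T/10$. The part $L_2$ consists of the other points with $|\tau|<2|\sigma|$, and $L_3$ is the rest.

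If $L_2$ is not empty, then $|\sigma|\ge T/9$. By Eq.~(\ref{diag}) its contribution is at most $C|\sigma|e^{-0.04\sigma^2}$, which tends to zero uniformly as $T\to\infty$.

On $L_1\cup L_3$ write $F=e^{K_0}+\eta\,s\,k\,e^\Theta$ and consider the first summand. On $L_1$, Eq.~(\ref{second}) shows that its integrand is $\exp[-\tau^2/4+O(\kappa\tau^2)]$. On $L_3$ we have $|\tau|\ge T/5$, and its modulus is at most $\exp(-\tau^2/4+C\kappa\tau^2)$. So the first summand contributes $2\sqrt\pi+O(\kappa)+o(1)$ as $T\to\infty$, uniformly in $x$.

For the second summand we use $|k(s)|\le k(\sigma)\le Ce^{\sigma^2/8}$. Where $|\tau|<2|\sigma|$, its integrand is at most $C\eta|\sigma|e^{-\sigma^2/10}$ in modulus, on a set of length at most $4|\sigma|$. Where $|\tau|\ge2|\sigma|$, Eqs.~(\ref{kdecay}) and (\ref{vert}) bound it by
\[
C\eta|\tau|\exp\big[-(\tfrac18-C\kappa)\sigma^2-(c-C\kappa)\,v(|\tau|)^2\big].
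\]
This is integrable in $\tau$, because $v(t)\ge ct^\alpha$ for $t\ge1$. So the second summand contributes $O(\eta)$, uniformly in $x$.

Thus, for small $\kappa$ and large $T$, the integral in Eq.~(\ref{J}) lies between $3$ and $4$ for every $x$. Together with $F(0)=1$, this shows that $f$ is a positive probability density and that $f\asymp e^{-I}$. Since $4/3\le I''\le4$, integration gives Eq.~(\ref{I}).

Finally, let $\xi$ have density $f$. The generating function of $S=\xi-\xi'$ is given by Eq.~(\ref{FF}). Inverting it along the line ${\rm Re}\,s=\sigma\ge1$ gives
\[
\Prob(S>x)-\bar\Phi(x)=-\frac{\eta^2}{2\pi}\int_{-\infty}^\infty s\,k(s)^2e^{-sx}\,d\tau .
\]
Using $|k(s)|\le k(\sigma)$ for $|\tau|\le2\sigma$ and Eq.~(\ref{kdecay}) elsewhere, we obtain Eq.~(\ref{err}).

\begin{thebibliography}{99}
\bibitem{note} No novelty is claimed for this example. The related failure of half-line uniqueness for second convolutions is known; see Ref.~\cite{Bl}.
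\end{thebibliography}

\end{document}
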